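# A Square-Root Improvement of the Generalized Covering Bound for Codes with Large Dual Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $t$-th generalized covering radius $R_t$ of an $[n,k]_q$ code is at most $n-k$. For chained codes, Langton and Raviv lowered this by an amount that never exceeds $(n-k)/q^t$. We prove that every linear code with dual distance at least $\delta n$, chained or not, satisfies
$$R_t\le n-k-c\,(n-k)/q^{(1/2+\varepsilon)t}+B,$$
where $\varepsilon>0$ is arbitrary and $c>0$ and $B$ depend only on $q,\delta,\varepsilon$. This follows from a nonconstructive bound, in terms of the weight hierarchy, that holds for all linear codes. For binary codes with such a dual distance we also prove $R_t<n-k$ for all $t\le\delta^5(n-k)/10-8$, whereas the earlier bound is trivial for $t>\log_2(n-k)$. For chained codes we obtain a bound that is never weaker than the earlier one. For binary Reed-Muller codes of length $n=2^m$ and order $m/2+O(\sqrt m)$, with $t\le2^{\sqrt m}$, we attain radius $n-k-\Omega(n/(t^{23}\sqrt m))$ in expected polynomial time.

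## I. Introduction

The covering radius of a linear code is the number of parity-check columns needed, in the worst case, to express a syndrome. Elimelech, Firer and Schwartz [2] defined the generalized covering radius $R_t$ by requiring one set of columns to express $t$ syndromes. It measures the access cost of answering $t$ linear queries together. Since $n-k$ columns always suffice, we study the *saving*
$$\sigma_t(C)=n-k-R_t(C).$$

The closest earlier work is that of Langton and Raviv [1]. Extending a theorem of Janwa and Lal [4], they bounded $R_t$ by the generalized Hamming weights (GHWs) of any code satisfying the chain condition, and gave an algorithm that attains their bound. The saving they guarantee is at most $(n-k)/q^t$, and it vanishes once $q^t>n-k$.

Other work treats particular families such as Reed-Muller codes [3], the best achievable rate [17], and the geometry of $R_t$ [14]. Recent papers comparing $R_t$ with the GHWs [15], [16] center on the packing-covering inequality, which bounds $R_t$ from below. One can also apply Tietäväinen's bound [9] over $\mathbb F_{q^t}$. For relative dual distance $\delta$, however, the resulting relative radius tends to $1-\delta/2$ as $t$ grows, which is worse than $1-k/n$.

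Our main result (Theorem 2 and Corollary 1) needs no chain condition. For codes whose dual distance is proportional to the length, it replaces the denominator $q^t$ by $q^{(1/2+\varepsilon)t}$. Its constants are large, so the improvement starts at an order $t$ that depends on $q$ and $\delta$, though not on $n$. Our second result (Theorem 3) extends the range of nontrivial bounds for binary codes with such a dual distance from $t\le\log_2(n-k)$ to $t$ linear in $n-k$.

We then apply both results to the diagonal blocks of a chained generator matrix. This gives a bound that is at least as strong as that of [1] on every chained code (Theorem 4). The part of it that comes from Theorem 3 is algorithmic. For binary Reed-Muller codes of order near $m/2$ it gives a saving that decays only polynomially in $t$ (Theorem 6).

The proofs build on two known methods. The first is Delsarte's use of polynomials in the dual weights [8], developed for covering radii in [9], [10]. The second is Karger's contraction argument [11], used for counting codewords by Khanna, Putterman and Sudan [12]; see also [13] on random shortening. We combine them inside a suitably chosen subcode of the dual, and treat the $t$ vectors in batches of bounded size.

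## II. Preliminaries

### A. The generalized covering radius

**Definition 1** ([2]). For an $[n,k]_q$ code $C$, $R_t(C)$ is the least $R$ with the following property. For all $v_1,\dots,v_t\in\mathbb F_q^n$ there are $c_1,\dots,c_t\in C$ with $|\bigcup_i\operatorname{supp}(v_i-c_i)|\le R$.

For a linear code $D\subseteq\mathbb F_q^n$ and $T\subseteq[n]$, let $D[T]$ be the subcode of words that vanish on $T$. We call such subcodes *closed* in $D$. A closed subcode of a closed subcode is closed. We write $\mathbb F_q^I$ for the space of vectors supported on $I$. The next lemma is a form of the dual criterion in [14, Prop. 3.10].

**Lemma 1.** If a closed subcode $E$ of $C^\perp$ is orthogonal to $v_1,\dots,v_t$, then there are $c_i\in C$ with $|\bigcup_i\operatorname{supp}(v_i-c_i)|\le n-k-\dim E$. They can be found from $E$ by Gaussian elimination.

*Proof.* Take an inclusion-minimal $I$ with $E=C^\perp[I]$. The coordinates in $I$ are independent functionals on $C^\perp$, so $|I|=n-k-\dim E$. Each $v_i$ lies in $E^\perp=C+\mathbb F_q^I$. ∎

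Taking $E=0$ gives $\sigma_t(C)\ge0$.

### B. Generalized Hamming weights and chained codes

The GHW $d_r=d_r(C)$ is the smallest support size of an $r$-dimensional subcode, and $d_0=0$. Write $d_j^\perp=d_j(C^\perp)$. Wei [5] proved that the $d_r$ increase strictly and that
$$\{d_j^\perp:1\le j\le n-k\}=[n]\setminus\{n+1-d_r:1\le r\le k\}.\tag{1}$$

The code is *chained* [6] if it has a basis $g_1,\dots,g_k$ such that $g_1,\dots,g_r$ have joint support of size $d_r$ for every $r$. After permuting coordinates, this support is $[d_r]$. The matrix with rows $g_r$ is then a *chained generator matrix*.

**Theorem 1** (Langton and Raviv [1]). Every chained code satisfies
$$R_t(C)\le\mu_t(C):=n-\sum_{r=1}^k\Big\lceil\frac{d_r-d_{r-1}}{q^t}\Big\rceil.$$

For any weight hierarchy,
$$n-k-\mu_t(C)=\sum_{r=1}^k\Big\lfloor\frac{d_r-d_{r-1}-1}{q^t}\Big\rfloor\le\frac{n-k}{q^t}.\tag{2}$$

**Remark 1.** Theorem 1 fails without the chain condition. Take the direct sum of the binary repetition code of length 3 and $\{(x,x):x\in\mathbb F_2^3\text{ of even weight}\}$. Its GHWs are $3,6,9$, so $\mu_1=3$. The word $(100,000,111)$ is at distance 4 from it.

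Our bounds use the following parameter.

**Definition 2.** For $A>1$, let
$$\Lambda_A(C)=\max_{1\le j\le n-k}\ j\,\big(d_1^\perp/d_j^\perp\big)^A,$$
with $\Lambda_A(C)=0$ if $k=n$.

By (1), $\Lambda_A(C)$ is determined by $n$ and the GHWs of $C$. Taking $j=n-k$ shows that
$$d_1^\perp\ge\delta n\quad\Longrightarrow\quad\Lambda_A(C)\ge\delta^A(n-k).\tag{3}$$

### C. Reed-Muller codes

For $0\le r\le m$, the binary code $RM(r,m)$ consists of the evaluations on $\mathbb F_2^m$ of polynomials of degree at most $r$. It has dimension $\sum_{i\le r}\binom mi$, distance $2^{m-r}$ and dual $RM(m-r-1,m)$. We take it to be zero for $r<0$ and the whole space for $r>m$.

These codes have explicit chained generator matrices [5], [1]. The $(u,u+v)$ construction gives a block triangular generator matrix whose diagonal blocks generate $RM(r-1,m-1)$ and $RM(r,m-1)$.

## III. The bounds and the algorithm

### A. Stable subcodes

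For a nonzero linear code $E$, put
$$\Phi_A(E)=\frac{\dim E}{|\operatorname{supp}E|^A}.$$
We call $D$ *$A$-stable* if $\Phi_A(E)\le\Phi_A(D)$ for every nonzero subcode $E\subseteq D$.

**Lemma 2.** A subcode $D$ that maximizes $\Phi_A$ among the nonzero subcodes of a code $E$ is $A$-stable and closed in $E$. If $E=C^\perp$, then $\Phi_A(D)(d_1^\perp)^A=\Lambda_A(C)$.

*Proof.* Stability and the last identity follow from the definitions. The code $E[[n]\setminus\operatorname{supp}D]$ contains $D$ and has the same support, so it equals $D$ by maximality. ∎

Suppose $D$ is $A$-stable, with dimension $\nu$ and support size $N$. Put $p_i=(i/\nu)^{1/A}$. Stability and comparison with $\int_0^1y^{-1/A}dy$ give
$$d_i(D)\ge p_iN,\qquad\sum_{i=1}^\nu\frac1{p_i}\le\frac{A}{A-1}\,\nu.\tag{4}$$

### B. A bound for all linear codes

Fix a batch size $s\ge1$. In this subsection,
$$Q=q^s,\qquad\ell=\lceil\pi\sqrt Q\,\rceil,\qquad\kappa=\frac1{2\ell},\qquad A=32\ell Q+1.$$
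Since $Q\ge2$, we have $\ell\le4\sqrt Q$.

**Theorem 2.** Let $C$ be any $[n,k]_q$ code, let $t\ge1$, and set
$$G_{s,t}(C)=\Lambda_A(C)\,\big(12\sqrt Q\big)^{-\lceil t/s\rceil}.$$
If $G_{s,t}(C)\ge2^{28}Q^2$, then $R_t(C)\le n-k-G_{s,t}(C)$.

The proof uses three lemmas. For $U=(u_1,\dots,u_s)\in D^s$, let $z(U)$ be the fraction of coordinates of $\operatorname{supp}D$ at which all the $u_a$ vanish.

**Lemma 3.** If $D$ is $A$-stable of dimension $\nu$ and $w\ge(1+\kappa)\nu$ is an integer, then
$$\sum_{U\in D^s\setminus\{0\}}z(U)^w\le\nu\,e^{-\kappa\sqrt\nu/6}.$$

*Proof.* Draw coordinates independently and uniformly from $\operatorname{supp}D$. Let $T_e$ be the set of the first $e$ draws, and let $X_e=\dim D[T_e]$. A tuple $U$ lies in $D[T_w]^s$ with probability $z(U)^w$. Hence
$$\sum_{U\ne0}z(U)^w=\mathbb E[Q^{X_w}-1]\le\sum_{j=1}^\nu Q^j\Pr[X_w\ge j].\tag{5}$$

Let $F_i$ count the draws made at dimension $i$ that do not lower the dimension. Such draws leave the current subcode unchanged. Given the history up to reaching dimension $i$, the variable $F_i$ is therefore geometric, with success probability $p\ge p_i$ by (4).

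Fix $j$, and let $x\ge1$ satisfy $(x-1)(1/p_j-1)\le1/2$. For $i\ge j$, the conditional expectation of $x^{F_i}$ is
$$\frac1{1-(x-1)(1/p-1)}\le\exp\big(2(x-1)(1/p_i-1)\big).$$
If $X_w\ge j$, then $\sum_{i\ge j}F_i\ge w-\nu+j\ge\kappa\nu+j$. Markov's inequality and (4) yield
$$Q^j\Pr[X_w\ge j]\le(Q/x)^j\,x^{-\kappa\nu}\exp\Big(\frac{2(x-1)\nu}{A-1}\Big).\tag{6}$$
Note that $A-1=16Q/\kappa$. We distinguish two cases.

If $p_j\ge1-1/(2Q)$, then $x=Q$ is admissible. The right side of (6) is at most $\exp(-\kappa\nu(\ln2-1/8))\le e^{-\kappa\nu/2}$.

Otherwise take $x=1+p_j/2$, which is admissible and has $\ln x\ge p_j/3$. Here $j=p_j^A\nu$ and $p_j^{A-1}\le e^{-16\ell}$. The right side of (6) is at most
$$\exp\Big(p_j\nu\Big[e^{-16\ell}\ln Q-\frac\kappa3+\frac1{A-1}\Big]\Big).$$
Since $\ln Q\le\ell$ and $e^{16\ell}\ge128\ell^2$, both positive terms in the bracket are at most $\kappa/12$. Also $p_j\nu\ge\nu^{1-1/A}\ge\sqrt\nu$.

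In both cases the $j$-th term of (5) is at most $e^{-\kappa\sqrt\nu/6}$. ∎

Next we find a substitute for $z^\ell$ whose degree is smaller by one. This is the source of the square root.

**Lemma 4.** There is a real polynomial $f$ of degree at most $\ell-1$ with $f(1)=1$ and
$$|f(z)|\le\max\{z,1/Q\}^\ell\qquad(0\le z\le1).$$

*Proof.* Let $\mathcal T_\ell$ be the Chebyshev polynomial, defined by $\mathcal T_\ell(\cos\phi)=\cos\ell\phi$. Put
$$\alpha=\sin^2\frac\pi{2\ell},\qquad g(y)=\frac{1-\mathcal T_\ell(1-2\alpha y)}2,\qquad f(z)=z^\ell g(1/z).$$
Since $g$ has degree $\ell$ and $g(0)=0$, the function $f$ is a polynomial of degree at most $\ell-1$. Since $1-2\alpha=\cos(\pi/\ell)$, we have $f(1)=1$.

For $0\le y\le1/\alpha$ we have $|g(y)|\le1$. For $y>1/\alpha$, the inequality $|\mathcal T_\ell(x)|\le(2|x|)^\ell$, valid for $|x|\ge1$, gives $|g(y)|\le(4\alpha y)^\ell$. Thus $|f(z)|\le\max\{z,4\alpha\}^\ell$ for $z>0$, and for $z=0$ by continuity. Finally, $4\alpha\le\pi^2/\ell^2\le1/Q$. ∎

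**Lemma 5.** Let $D$ be $A$-stable of dimension $\nu\ge2^{28}Q^2$. For any $v_1,\dots,v_s\in\mathbb F_q^n$, some closed subcode of $D$ of dimension at least $\nu/(12\sqrt Q)$ is orthogonal to all of them.

*Proof.* Put $h=\lceil(1+\kappa)\nu/\ell\rceil$, $w=h\ell$ and $P=f^h$. Then $P(1)=1$ and
$$\deg P\le h(\ell-1)\le(1+\kappa)(1-2\kappa)\nu+\ell\le(1-\kappa)\nu+\ell.$$
By Lemma 4, $|P(z)|\le z^w+Q^{-w}$ on $[0,1]$. As $|D^s|=Q^\nu$, Lemma 3 gives
$$\sum_{U\ne0}|P(z(U))|\le\nu e^{-\sqrt\nu/(12\ell)}+Q^{-\kappa\nu}<1.\tag{7}$$
For the last step, note that $\nu\ge(32\ell)^4$. By $e^y\ge y^4/24$, the first term is at most $24(12/32)^4<1/2$. The second is at most $1/2$.

Let $\psi$ be a nontrivial additive character of $\mathbb F_q$, and put $\chi(U)=\psi(\sum_a\langle u_a,v_a\rangle)$. The term $U=0$ contributes 1 to $\sum_U\chi(U)P(z(U))$, so this sum is nonzero by (7). Expanding $P$ into monomials, we find $0\le e\le\deg P$ with
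$$0\ne\sum_{U\in D^s}\chi(U)z(U)^e=\mathbb E\sum_{U\in D[T_e]^s}\chi(U),$$
where $T_e$ is as in Lemma 3 and $0^0=1$.

Hence there is a set $T$ with $|T|\le\deg P$ such that $\chi$ is trivial on $D[T]^s$. Since $D[T]$ is $\mathbb F_q$-linear, it is orthogonal to every $v_a$. Using $\nu\ge6\ell^2$, we obtain
$$\dim D[T]\ge\nu-\deg P\ge\frac\nu{2\ell}-\ell\ge\frac\nu{3\ell}\ge\frac\nu{12\sqrt Q}.\qquad∎$$

*Proof of Theorem 2.* Put $\theta=1/(12\sqrt Q)$ and $L=\lceil t/s\rceil$. Split $v_1,\dots,v_t$ into $L$ batches of size $s$, padding with zero vectors. We construct closed $A$-stable subcodes $D_0\supseteq\dots\supseteq D_L$ of $C^\perp$ such that $D_i$ is orthogonal to the first $i$ batches and
$$\Phi_A(D_i)(d_1^\perp)^A\ge\theta^i\Lambda_A(C).\tag{8}$$
Since $|\operatorname{supp}D_i|\ge d_1^\perp$, inequality (8) implies
$$\dim D_i\ge\theta^i\Lambda_A(C)\ge G_{s,t}(C)\ge2^{28}Q^2.$$

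Lemma 2 provides $D_0$. Given $D_i$, apply Lemma 5 to the next batch. The resulting closed subcode $E$ has dimension at least $\theta\dim D_i$, and its support lies in that of $D_i$. Thus $\Phi_A(E)\ge\theta\Phi_A(D_i)$. Let $D_{i+1}$ maximize $\Phi_A$ inside $E$. It has all the required properties by Lemma 2.

Applying Lemma 1 to $D_L$ completes the proof. ∎

**Corollary 1.** For every $q$ and $\varepsilon>0$ there are constants $A,B,c>0$ such that every $[n,k]_q$ code and every $t\ge1$ satisfy
$$R_t(C)\le n-k-\frac{c\,\Lambda_A(C)}{q^{(1/2+\varepsilon)t}}+B.$$
In particular, if $d_1^\perp\ge\delta n$, then
$$R_t(C)\le n-k-\frac{c\,\delta^A(n-k)}{q^{(1/2+\varepsilon)t}}+B.$$

*Proof.* Choose $s$ with $q^{\varepsilon s}\ge12$. Then $(12\sqrt Q)^{\lceil t/s\rceil}\le q^{(1/2+\varepsilon)(t+s)}$. Take $c=Q^{-1/2-\varepsilon}$ and $B=2^{28}Q^2$. If $G_{s,t}(C)\ge B$, use Theorem 2. Otherwise use $R_t(C)\le n-k$. The second claim follows from (3). ∎

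**Remark 2.** One cannot replace $\Lambda_A(C)$ by $n-k$ for all codes, because the repetition code has $\sigma_t=\lfloor(n-1)/q^t\rfloor$. We do not know whether the exponent $1/2$ is optimal. The ball-covering inequality $\binom n{R_t}q^{tR_t}\ge q^{t(n-k)}$ gives only $\sigma_t\le n/(t\log_2q)$.

### C. Large orders for binary codes

A nonzero word $x$ of a binary code $D$ is *minimal* if no other nonzero word of $D$ has its support inside $\operatorname{supp}x$. Equivalently, $\{0,x\}$ is closed in $D$.

**Theorem 3.** Let $C$ be a binary linear code with $\Lambda_5(C)\ge10(t+8)$. Then $R_t(C)\le n-k-1$.

More precisely, let $D$ maximize $\Phi_5$ in $C^\perp$, and let $K$ be the subcode of $D$ orthogonal to given vectors $v_1,\dots,v_t$. Then at least $1/8$ of the words of $K$ are minimal in $D$.

*Proof.* The first claim follows from the second by Lemmas 1 and 2. Let $\nu$, $N$ and $p_i$ be as in (4), with $A=5$.

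We first show that for every $\beta\ge0$,
$$|\{u\in D:\operatorname{wt}(u)\le\beta N\}|\le2^{2.5\beta\nu}.\tag{9}$$
Let $M_i$ be the largest number of such words in an $i$-dimensional subcode, so $M_0=1$. Put $x_i=\beta/p_i$, a nonincreasing sequence.

If $x_i>1/2$, then $M_i\le2^i\le4^{x_1+\dots+x_i}$. If $x_i\le1/2$, shorten the subcode at a random coordinate of its support. By (4), each counted word survives with probability at least $1-x_i\ge4^{-x_i}$, so $M_i\le4^{x_i}M_{i-1}$. By induction $M_\nu\le4^{x_1+\dots+x_\nu}$, and (4) gives (9).

Next we count the nonzero, nonminimal words of weight at most $2N/3$. Each is a sum $u+u'$ of nonzero words of $D$ with disjoint supports, where $\operatorname{wt}(u)=\beta N$ and $\beta\le1/3$. The word $u'$ lies in $D[\operatorname{supp}u]$. By stability, this subcode has dimension at most
$$(1-\beta)^5\nu\le(1-2.6\beta)\nu.$$
The last inequality holds at $\beta=0$ and $\beta=1/3$, and between them by convexity.

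Put $y(u)=\nu\operatorname{wt}(u)/N$. Every nonzero $u\in D$ has
$$y(u)\ge\nu(d_1^\perp/N)^5=\Lambda_5(C)\ge y_0:=10(t+8).$$
By (9), at most $2^{2.5y}$ words have $y(u)\le y$. The number of words being counted is therefore at most
$$2^\nu\sum_{u\ne0}2^{-2.6y(u)}\le2^\nu\int_{y_0}^\infty(2.6\ln2)\,2^{-2.6y}\,2^{2.5y}\,dy=26\cdot2^{\nu-t-8}.$$
Since $\nu\ge y_0$ and $|K|\ge2^{\nu-t}$, including the zero word raises this to at most $27\cdot2^{\nu-t-8}<|K|/8$.

The mean weight in $K$ is at most $N/2$. By Markov's inequality, at least $|K|/4$ of its words have weight at most $2N/3$. At least $|K|/8$ of these are minimal. ∎

**Corollary 2.** Let $C$ be binary with $d_1^\perp\ge\delta n$, and let $t\le\delta^5(n-k)/10-8$. Then $R_t(C)<n-k$. If moreover $t\ge t_0(\delta)$, for a constant depending only on $\delta$, then $R_t(C)<\mu_t(C)$.

*Proof.* The first claim follows from Theorem 3 and (3). If $2^t>n-k$, then $\mu_t(C)=n-k$ by (2), and the second claim follows too. Otherwise put $X=(n-k)2^{-t}\ge1$. Corollary 1 with $\varepsilon=1/4$ gives $\sigma_t(C)\ge(c\delta^A2^{t/4}-B)X$. This exceeds $X$ for $t\ge t_0(\delta)$, and we conclude by (2). ∎

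Since $R_{n-k}=n-k$ for every code [2], the range of $t$ in the first claim is optimal up to a factor depending on $\delta$, as $n-k\to\infty$.

### D. Chained codes and the algorithm

Consider a block lower triangular generator matrix of $C$ whose diagonal blocks are generator matrices of codes $W_1,\dots,W_p$. Blocks with no rows are allowed. The next lemma is Mattson's argument [7], applied to $t$ vectors.

**Lemma 6.** $\sigma_t(C)\ge\sum_e\sigma_t(W_e)$.

*Proof.* For $e=p,\dots,1$, cover the current vectors on the coordinates of $W_e$ by words of $W_e$, and subtract the corresponding combinations of full rows. These rows vanish on the blocks already treated. Hence $R_t(C)\le\sum_eR_t(W_e)$. The redundancies of the $W_e$ sum to $n-k$. ∎

Now let $C$ be chained. For $0\le a<b\le k$, the *window* $C_{a,b}$ is the code generated by $g_{a+1},\dots,g_b$ restricted to the coordinates $d_a+1,\dots,d_b$.

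An $i$-dimensional subcode of the window with support $J$ lifts, together with $g_1,\dots,g_a$, to an $(a+i)$-dimensional subcode of $C$ supported on $[d_a]\cup J$. So $|J|\ge d_{a+i}-d_a$, with equality for the first $i$ rows. Thus the window is chained with GHWs $d_{a+i}-d_a$, and $\Lambda_A(C_{a,b})$ is determined by the GHWs of $C$.

For a window $W$ of length $n_W$, define
$$\gamma'_t(W)=\begin{cases}\lfloor(n_W-1)/q^t\rfloor&\text{if }\dim W=1,\\1&\text{if }\dim W>1,\ q=2,\ \Lambda_5(W)\ge10(t+8),\\0&\text{otherwise.}\end{cases}$$
Let $\gamma''_t(W)$ be the maximum of $\gamma'_t(W)$ and those $G_{s,t}(W)$, $s\ge1$, that are at least $2^{28}q^{2s}$. Put
$$\mu'_t(C)=n-k-\max_{0=a_0<\dots<a_p=k}\ \sum_{e=1}^p\gamma'_t(C_{a_{e-1},a_e}),$$
and define $\mu''_t(C)$ in the same way from $\gamma''_t$.

**Theorem 4.** Every chained code satisfies $R_t(C)\le\mu''_t(C)\le\mu'_t(C)\le\mu_t(C)$.

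*Proof.* Theorems 1, 2 and 3 give $\sigma_t(W)\ge\gamma''_t(W)$ for every window. Apply Lemma 6, treating any coordinates beyond $d_k$ as a block with no rows. For the last inequality, take all windows of dimension one and use (2). ∎

The following algorithm attains $\mu'_t$. Step 1 is the step used in [1].

> **Algorithm 1.**
>
> *Input:* a block triangular generator matrix with diagonal codes $W_1,\dots,W_p$, and vectors $v_1,\dots,v_t$.
>
> For $e=p,\dots,1$, let $V$ be the matrix whose rows are the current vectors restricted to the coordinates of $W=W_e$, and do the following.
>
> 1. If $W$ is spanned by a word $g$ with no zero entry, find the most frequent value $\lambda\in\mathbb F_q^t$ among the columns $V_j/g_j$. Select the words $\lambda_ig$.
> 2. Otherwise, if $q=2$ and $\Lambda_5(W)\ge10(t+8)$, let $D$ maximize $\Phi_5$ in $W^\perp$. Sample uniform words $x\in D$ orthogonal to the rows of $V$ until one is minimal in $D$. Select the words given by Lemma 1 with $E=\{0,x\}$.
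> 3. In all other cases, select the words given by Lemma 1 with $E=0$.
> 4. Subtract the corresponding combinations of full rows from the current vectors.
>
> *Output:* for each $i$, the sum of the codewords subtracted from $v_i$.

### E. Complexity analysis

**Theorem 5.** Given a chained generator matrix, and after polynomial-time preprocessing, Algorithm 1 covers any $t$ vectors within radius $\mu'_t(C)$. It uses an expected $O(n^3+tn^2)$ field operations.

*Proof.* An optimal partition is found by dynamic programming over the $O(k^2)$ windows. To find $D$ for a window $W$, note that
$$\dim W^\perp[J]=\dim W^\perp-|J|+\dim(W\cap\mathbb F_q^J).$$
Since $W$ is given by a chained generator matrix, an initial segment maximizes the last term among sets $J$ of a given size. Hence $\Phi_5$ is maximized by $W^\perp[J]$ for some initial segment $J$, and we try them all.

On each window the algorithm saves at least $\gamma'_t(W)$ coordinates. This follows from the pigeonhole principle in Step 1 and from Lemma 1 in Steps 2 and 3. The proof of Lemma 6 then gives the radius.

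By Theorem 3, Step 2 needs at most 8 samples in expectation. Testing minimality is a rank computation. A window thus costs an expected $O(n_W^3+tn_W^2)$ operations, and all subtractions together cost $O(tkn)$. ∎

We do not have an efficient algorithm that attains Theorem 2 or $\mu''_t$.

## IV. Application to Reed-Muller codes

A Reed-Muller code of order near $m/2$ has a small relative dual distance. Theorem 3 nevertheless applies to many of its diagonal blocks.

**Theorem 6.** For every $\lambda>0$ there is $c>0$ such that the following holds for all sufficiently large $m$. If $|r-m/2|\le\lambda\sqrt m$ and $1\le t\le2^{\sqrt m}$, then the $[n,k]$ code $RM(r,m)$ satisfies
$$R_t\le n-k-\frac{c\,n}{t^{23}\sqrt m}.$$
Algorithm 1 attains this radius in expected time polynomial in $n$.

*Proof.* Let $b=33a$ be the least positive multiple of 33 with
$$(33/32)^b\ge10(t+8)(b+1).$$
Since $(33/32)^{23}>2$, we have $2^b=O(t^{23})$. In particular $b=O(\sqrt m)$.

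Let $W=RM(b-a-1,b)$. Its dual $RM(a,b)$ has relative distance $2^{-a}$ and dimension at least $\binom ba$. Among the $b+1$ terms of the expansion $(33/32)^b=\sum_i\binom bi32^{-i}$, the largest is the one with $i=a$. By (3),
$$\Lambda_5(W)\ge\binom ba32^{-a}\ge10(t+8).$$
Theorem 3 gives $\sigma_t(W)\ge1$.

Iterate the $(u,u+v)$ construction $m-b$ times. The resulting block triangular generator matrix of $RM(r,m)$ has $\binom{m-b}i$ diagonal blocks equal to $RM(r-i,b)$. By Lemma 6,
$$\sigma_t(RM(r,m))\ge\binom{m-b}{r-b+a+1}.$$
The lower index is within $O_\lambda(\sqrt m)$ of $(m-b)/2$. By Stirling's formula, the binomial coefficient is
$$\Omega_\lambda\big(2^{m-b}/\sqrt m\big)=\Omega_\lambda\big(n/(t^{23}\sqrt m)\big).$$

The code $W$ has an explicit chained generator matrix. The proof of Theorem 5 therefore applies to Algorithm 1 on this block decomposition. ∎

By (2), Theorem 1 saves at most $n/2^t$ coordinates for these codes, and none when $t\ge m$. For large $m$, Theorem 6 is stronger throughout the range $\log_2m\le t\le2^{\sqrt m}$.

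## References

[1] B. Langton and N. Raviv, "A generalized covering algorithm for chained codes," *Proc. IEEE ISIT*, 2023. arXiv:2305.05157.

[2] D. Elimelech, M. Firer, and M. Schwartz, "The generalized covering radii of linear codes," *IEEE Trans. Inf. Theory* 67 (2021), 8070–8085.

[3] D. Elimelech, H. Wei, and M. Schwartz, "On the generalized covering radii of Reed-Muller codes," *IEEE Trans. Inf. Theory*, 2022. arXiv:2107.09902.

[4] H. Janwa and A. K. Lal, "On generalized Hamming weights and the covering radius of linear codes," *Proc. AAECC*, 2007, 347–356.

[5] V. Wei, "Generalized Hamming weights for linear codes," *IEEE Trans. Inf. Theory* 37 (1991), 1412–1418.

[6] V. Wei and K. Yang, "On the generalized Hamming weights of product codes," *IEEE Trans. Inf. Theory* 39 (1993), 1709–1713.

[7] H. Mattson, "An upper bound on covering radius," *North-Holland Mathematics Studies* 75 (1983), 453–458.

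[8] P. Delsarte, "Four fundamental parameters of a code and their combinatorial significance," *Information and Control* 23 (1973).

[9] A. Tietäväinen, "Covering radius and dual distance," *Des. Codes Cryptogr.* 1 (1991).

[10] I. Honkala, T. Laihonen, and S. Litsyn, "On covering radius and discrete Chebyshev polynomials," *Appl. Algebra Engrg. Comm. Comput.* 8 (1997), 395–401.

[11] D. Karger, "Global min-cuts in RNC, and other ramifications of a simple min-cut algorithm," *Proc. SODA*, 1993.

[12] S. Khanna, A. Putterman, and M. Sudan, "Code sparsification and its applications," *Proc. SODA*, 2024.

[13] X. Chen, K. Cheng, X. Li, and S. Mao, "Random shortening of linear codes and applications," arXiv:2308.15746.

[14] G. N. Alfarano, G. Marino, A. Neri, and R. Trombetti, "A geometric approach to generalized covering radii of linear codes," arXiv:2606.16669.

[15] G. N. Alfarano, G. Marino, A. Neri, and R. Trombetti, "A proof of the generalized packing-covering conjecture," arXiv:2609.34910.

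[16] W. Yu and M. Schwartz, "On the generalized packing and covering radii of codes," arXiv:2609.14477.

[17] H. Li, C. Shangguan, and H. Wei, "The optimal asymptotic rate of generalized covering codes," arXiv:2608.24856.
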